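# Limits of State Space Collapse in Demand Dispatch: How Many Load Classes, and How Many Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** *State space collapse* is the finding of Mathias, Moye, Meyn and Warrington that, without hard constraints, the optimal dispatch of any number of load classes is governed by two signals: the equilibrium price and its derivative.

This paper asks whether the fleet collapses along with its state. Leakage rates and the curvatures of the normalized load costs are assumed bounded above and away from zero, and the costs have bounded derivatives of orders $2,\dots,r$. The net-load is bounded in magnitude, with no limit on its ramp rate. Among fleets of $m$ classes obeying fixed, suitably enlarged bounds on leakage and curvature, the best replacement has worst-case error of order $m^{-(r+1/2)}$ in average cost and $m^{-(r-1/2)}$ in the two price signals. Upper and lower bounds differ by a factor $\sqrt{\log m}$, uniformly in the horizon and the size of the fleet.

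If the fleet is instead described by an arbitrary bid of $B$ bits, submitted before the net-load is known, the optimal errors are of exact order $B^{-(2r+1)/4}$ and $B^{-(2r-1)/4}$.

## 1 Introduction

Two questions are addressed for the resource allocation problem of [1, 2]: 1) how many load classes are needed to stand in for a large fleet, and 2) how much an aggregator must tell the market about its fleet.

### 1.1 Model reduction for demand dispatch

In *demand dispatch*, populations of flexible loads are operated as virtual batteries. The state of charge (SoC) of class $i\in\{1,\dots,M\}$ obeys

$$\dot x_i=-\alpha_i x_i-z_i, \tag{1}$$

where $\alpha_i$ is a leakage rate and $-z_i$ is the power deviation. Loss of service quality is measured by a convex cost $c_i(x_i)$. The main result of [1] is that the optimal allocation satisfies

$$c_i'(x_i)=\dot\varrho-\alpha_i\varrho, \tag{2}$$

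where $\varrho$ is the equilibrium price. Two classes with different leakage rates therefore determine the SoC of every other class.

The reduced equations still contain all $M$ cost functions. These enter through

$$H_F(p,q)=\sum_{i=1}^M c_i^*(q-\alpha_i p), \tag{3}$$

evaluated at $(p,q)=(\varrho,\dot\varrho)$, where $c_i^*$ is the convex conjugate and $F$ denotes the fleet. For quadratic costs, $H_F$ depends on three weighted moments of the leakage rates. Two-point quadrature then replaces the fleet *exactly* by two classes. It is natural to hope that a bounded number suffices in general.

This hope fails, even for costs whose curvature is arbitrarily close to constant. For costs with $r$ derivatives, under the assumptions of Section 2, the worst-case requirements for accuracy $\varepsilon$ are as follows.

| | Optimal cost | Price and its derivative |
|---|---|---|
| Load classes, up to a logarithmic factor | $\varepsilon^{-2/(2r+1)}$ | $\varepsilon^{-2/(2r-1)}$ |
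| Bits, up to a constant factor | $\varepsilon^{-4/(2r+1)}$ | $\varepsilon^{-4/(2r-1)}$ |

For $C^2$ costs, the smoothness assumed in [1], the optimal cost error with $m$ classes is about $m^{-5/2}$. Merging classes with nearby leakage rates gives the bound $O(1/m)$.

Earlier work on aggregation includes battery models that bound a population's flexibility [3], quantization of device parameters [4], and exact models for certain storage fleets [5]. Closest in its criterion is [6], where one virtual battery is fitted to the optimal values of a fleet responding to prices. These papers allow hard limits, which are absent here and in [1]. They are not concerned with optimal rates in the size of the reduced model.

The function (3) is a sum of *ridge functions*, and the gain of half a derivative for planar ridge sums is a known phenomenon [7]. Optimal $L^2$ rates for Sobolev balls with arbitrary ridge profiles are due to Maiorov [8]. For shallow neural networks, Siegel and Xu [9] determine the $L^2$ metric entropy, and Siegel [10] obtains uniform approximation rates. For $r=2$, the latter gives error $m^{-5/4}$ with $m$ terms, each of which may need its own direction.

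Two obstacles separate these results from the dispatch problem. First, dispatch sees $H_F$ only through integrals along trajectories $(\varrho,\dot\varrho)$. A term $qf(p)$, for example, vanishes when integrated around any closed trajectory, so lower bounds in a function norm do not transfer. Second, a reduced fleet must have convex costs, and high-order interpolation does not preserve convexity.

### 1.2 Implications for bidding

The question of contracts with aggregators is raised at the end of [1]. By (3), an aggregator can submit a single function of two variables, valid for every horizon and net-load. Tabulating it as a general $C^2$ function takes order $\varepsilon^{-1}$ bits. It is shown here that order $\varepsilon^{-4/5}$ bits suffice to determine the cost, and that no bid format does better.

The upper bound is anticipated, up to a logarithm, by quantizing the networks of [10]. The main new point is the converse: this much information is needed even to predict only the optimal cost, for bounded net-loads on a unit horizon.

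Section 2 sets up the model and its dual. Reduced fleets are treated in Section 3 and bids in Section 4. Section 5 lists open questions, and the proofs are collected in the Appendix.

## 2 Preliminaries

### Notation

- $T\ge1$: horizon, with $\langle f,f'\rangle=T^{-1}\int_0^Tff'\,dt$.
- $\ell$: net-load, called *admissible* if it is measurable and $|\ell|\le1$.
- $g$: generation. Both $\ell$ and $g$ are deviations from a nominal operating point.
- $x_\sigma=\sum_ix_i$ and $z_\sigma=\sum_iz_i$.
- $V=\{\varrho\in W^{1,2}(0,T):\varrho(T)=0\}$, with $\|\varrho\|_V^2=\langle\varrho,\varrho\rangle+\langle\dot\varrho,\dot\varrho\rangle$.
- $c,C$: positive constants depending only on the parameters $r,L,L',\mu,\kappa$ below. They never depend on $T$ or $M$.

### 2.1 Resource allocation problem

The optimal average cost is

$$J_F(\ell)=\min\ \frac1T\int_0^T\Big[c_g(g)+\kappa\dot g^2+\sum_ic_i(x_i)\Big]dt. \tag{4}$$

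The minimum is over $g,x_i\in W^{1,2}$, subject to (1), $\ell=g+z_\sigma$, and $g(0)=x_\sigma(0)=0$. Only the total initial SoC is prescribed, since charge can be redistributed at arbitrarily small cost [1, Prop. 2.1].

The following assumptions hold throughout.

**(A1)** $\kappa>0$, and $c_g$ is $C^2$ with $c_g(0)=c_g'(0)=0$ and $c_g''\ge\mu>0$.

**(A2)** An integer $r\ge2$ and a number $L>1$ are fixed. Class $i$ has a share $w_i>0$ of the population, with $\sum_iw_i=1$, and $c_i(x)=w_i\bar c_i(x/w_i)$. Each $\bar c_i$ is $C^r$, with $\bar c_i(0)=\bar c_i'(0)=0$ and

$$\alpha_i,\ \bar c_i''\in[1/L,L],\qquad |\bar c_i^{(j)}|\le L\quad(3\le j\le r).$$

The set of fleets satisfying (A2), with any number of classes, is denoted $\mathcal F_r(L)$.

Write $h_i=\bar c_i^{\,*}$, so that $H_F=\sum_iw_ih_i(q-\alpha_ip)$. Then $h_i(0)=h_i'(0)=0$, $h_i''\in[1/L,L]$, and $|h_i^{(j)}|\le C$ for $2\le j\le r$. A fleet may equally be specified through the $h_i$.

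### 2.2 Value functions and prices

Define

$$\Phi_F(\varrho)=\frac1T\int_0^TH_F(\varrho,\dot\varrho)\,dt,\qquad
\Gamma(\varrho)=\max_{g(0)=0}\frac1T\int_0^T[\varrho g-c_g(g)-\kappa\dot g^2]\,dt .$$

The equilibrium price $\varrho_F(\ell)$ is the maximizer over $V$ of

$$\langle\varrho,\ell\rangle-\Gamma(\varrho)-\Phi_F(\varrho). \tag{5}$$

Two fleets are compared through their costs and their prices:

$$d_0(F,F')=\sup_\ell|J_F(\ell)-J_{F'}(\ell)|,\qquad
d_1(F,F')=\sup_\ell\|\varrho_F(\ell)-\varrho_{F'}(\ell)\|_V,$$

where the suprema are over admissible net-loads.

**Proposition 2.1.** *Let $F,F'\in\mathcal F_2(L)$, and let $\ell$ be admissible.*

*(i) The functional (5) has a unique maximizer, and its maximum is $J_F(\ell)$. Both depend continuously on $\ell\in L^2$, and the optimal SoC satisfies (2).*

*(ii) There is $R=R(L,\mu,\kappa)$ such that $(\varrho_F,\dot\varrho_F)$ remains in $\mathsf S=[-R,R]^2$.*

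*(iii) $d_0(F,F')\le\sup_{\mathsf S}|H_F-H_{F'}|$ and $d_1(F,F')\le C\sup_{\mathsf S}|\nabla H_F-\nabla H_{F'}|$.*

By (i), neither distance changes if $\ell$ is required to be smooth with $\ell(0)=0$. By (2), a class that computes its SoC from the price of $F'$ makes a root-mean-square error of at most $Cw_id_1(F,F')$.

## 3 Collapse of the fleet

Put $s_0=r+\frac12$ and $s_1=r-\frac12$. The main result is a lower bound. The reduced fleet may use entirely new leakage rates and costs, and may be tailored to the horizon.

**Theorem 3.1.** *Fix $L'\ge L$. For each $m\ge1$ there is $F\in\mathcal F_r(L)$, with at most $Cm$ classes, such that*

$$d_k(F,F')\ge c\,m^{-s_k},\qquad k=0,1,$$

*for every $T\ge1$ and every $F'\in\mathcal F_2(L')$ with at most $m$ classes.*

Both exponents are attained by a single reduced fleet.

**Theorem 3.2.** *There is $L'=L'(L,r)\ge L$ with the following property. For each $F\in\mathcal F_r(L)$ and $m\ge2$, there is $F'\in\mathcal F_2(L')$, with at most $m$ classes, such that for every $T\ge1$,*

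$$d_k(F,F')\le C\,m^{-s_k}\sqrt{\log m},\qquad k=0,1.$$

The reduced fleet is built by interpolating in the leakage rate, and then cancelling the interpolation bias with randomly sampled classes. The correction can destroy convexity. Convexity is restored by borrowing curvature from the quadratic part of the fleet, of which only three moments need to be preserved.

The rest of this section describes the two ingredients of Theorem 3.1.

### 3.1 The price as a probe

Fix an integer $N$, and put $\delta=1/N$ and $\phi(u)=\min(u,1-u)$. For a continuous function $E$ and $q>0$, define

$$\mathcal KE(p,q)=\int_0^1\left[\frac{E(p+\delta u,\ q+\delta\phi(u))}{q+\delta\phi(u)}-\frac{E(p+\delta u,\ q)}{q}\right]du .$$

Suppose the price rises from $p$ to $p+\delta$ at speed $q$. Adding a small bump to its speed changes $\int E(\varrho,\dot\varrho)\,dt$ by $\delta\,\mathcal KE(p,q)$. A bounded net-load can switch order $N$ such bumps on or off independently, which leads to the following estimate.

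**Proposition 3.3.** *There is a constant $0<a\le1/(12+2L')$ such that, for all $F,F'\in\mathcal F_2(L')$, $T\ge1$, $N\ge2/a$ and $q\in[4a,5a]$,*

$$\int_0^{a/2}|\mathcal K(H_F-H_{F'})(p,q)|\,dp\le C\min\{d_0(F,F'),\ d_1(F,F')/N\}.$$

Let $\Omega=[0,a]\times[4a,6a]$. On this set $|q-\alpha p|\le\frac12$ for $0\le\alpha\le L'$.

Fix $\chi\in C_c^\infty(4a,5a)$ with values in $[0,1]$, equal to one on the middle third. Fix a real Schwartz function $\Theta$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Put $\Theta_W(q)=W\Theta(Wq)$. With $W=AN$, for a constant $A\ge1$ chosen below, define the seminorm

$$\|E\|_*=\int_0^{a/2}\!\!\int_{\mathbb R}\big|\Theta_W*(\chi\,\mathcal KE)\big|\,dq\,dp .$$

Both the cutoff and the convolution act in $q$. The definition and Proposition 3.3 give, respectively,

$$\|E\|_*\le C\|E\|_{L^1(\Omega)},\qquad \|H_F-H_{F'}\|_*\le C\min\{d_0,\ d_1/N\}. \tag{6}$$

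### 3.2 A fleet that resists compression

Fix a nonzero real $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. Let $\xi=(\xi_{ij})$ be independent uniform signs, for $1\le i\le N$ and $|j|\le N$. The fleet $F_\xi$ has $N$ classes, with

$$w_i=\frac1N,\qquad \alpha_i=1+\frac{(L-1)i}{N},\qquad h_i(b)=\frac{b^2}2+\theta N^{-r}\sum_j\xi_{ij}\psi(Nb-j).$$

The derivatives of the perturbation of orders $2,\dots,r$ are $O(\theta)$. Differentiating $\bar c_i''=1/h_i''(\bar c_i')$ shows that $F_\xi\in\mathcal F_r(L)$ for a small constant $\theta>0$.

Thus $H_{F_\xi}=Q+E_\xi$, where $Q$ is a quadratic form independent of $\xi$, and

$$E_\xi(p,q)=\theta N^{-r-1}\sum_{i,j}\xi_{ij}\,\psi\big(N(q-\alpha_ip)-j\big).$$

**Proposition 3.4.** *Let $\varepsilon_N=N^{-r-1/2}$. There are constants $A$ and $c_*>0$ such that, for all sufficiently large $N$:*

*(i) $\|E_\xi\|_*\le C\varepsilon_N$ for every $\xi$;*

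*(ii) $\mathsf P\{\|E_\xi-f\|_*\le c_*\varepsilon_N\}\le Ce^{-cN^2}$ for every $f\in C(\Omega)$.*

So dispatch is sensitive to order $N^2$ of the signs. At the same resolution, a fleet of $m$ classes has only $O(mN)$ degrees of freedom. Theorem 3.1 follows from comparing these two counts.

## 4 Bids

A *$B$-bit bid format* is any map from $\mathcal F_r(L)$ to $\{0,1\}^B$. It may depend on the horizon, but not on the net-load. Its *error in $d_k$* is the supremum of $d_k(F,F')$ over pairs of fleets with the same bid.

An operator who dispatches a representative fleet for each bid incurs at most this error. By the triangle inequality, every rule for predicting cost or price from the bid and the net-load incurs at least half of it.

**Theorem 4.1.** *Let $B\ge1$.*

*(i) For every $T\ge1$, every $B$-bit format has error at least $c\,B^{-s_k/2}$ in $d_k$, for $k=0,1$.*

*(ii) There is a $B$-bit format, independent of $T$, whose error in $d_k$ is at most $C\,B^{-s_k/2}$, for $k=0,1$ and all $T\ge1$.*

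Part (i) applies to any surrogate stored in $B$ bits, whether a collection of batteries, a polytope or a neural network.

## 5 Conclusions

The state in (4) collapses to two dimensions, but beyond quadratic costs the fleet generally does not collapse to a bounded number of classes. Under (A1) and (A2), the exponents for its approximate collapse are now determined.

Three questions remain open. The first is whether the factor $\sqrt{\log m}$ in Theorem 3.2 is necessary. The second concerns ramp-limited net-loads: the probes used here oscillate on the time scale $1/N$, so a ramp limit could improve the exponents. The third is the rate without an upper bound on $\bar c_i''$, which would cover hard capacity limits. That bound supplies the curvature borrowed in Theorem 3.2.

## 6 Appendix

Besides the inequalities of Khintchine and Hoeffding, four published results are used.

**(R1)** [11] If the real numbers $\lambda_j$ are $\Delta$-separated, then
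$$\int_0^a\Big|\sum_j\gamma_je^{\mathrm i\lambda_jp}\Big|^2dp\le(a+2\pi/\Delta)\sum_j|\gamma_j|^2.$$

**(R2)** [12] If $f$ is convex and $\Lambda$-Lipschitz in the Euclidean norm, and $\xi$ is a vector of independent uniform signs, then $\mathsf P\{|f(\xi)-\mathsf Ef(\xi)|\ge t\}\le Ce^{-ct^2/\Lambda^2}$.

**(R3)** [13] Let $U$ be a bounded linear map from a Hilbert space to $\ell_\infty^D$, and let $1\le k\le D$. The image of the unit ball is covered by $2^{k-1}$ balls of radius $C\|U\|\sqrt{\log(1+D/k)/k}$.

**(R4)** [14] For $j\ge1$, the unit ball of $C^j$ on a square is covered by $2^{Cn^2}$ sup-norm balls of radius $n^{-j}$, with $C$ depending on $j$ and the square.

### Proof of Proposition 2.1

The unique maximizer $g=g^\varrho$ in the definition of $\Gamma$ satisfies

$$\int[c_g'(g)\eta+2\kappa\dot g\dot\eta]\,dt=\int\varrho\eta\,dt\qquad\text{whenever }\eta(0)=0. \tag{7}$$

Hence $\varrho\mapsto g^\varrho$, which is the gradient of $\Gamma$, is $1/\mu$-Lipschitz in $L^2$. Testing (7) with $(\pm g-\|\varrho\|_\infty/\mu)_+$ gives $|g^\varrho|\le\|\varrho\|_\infty/\mu$.

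For $\eta\in V$,
$$\int(\dot\eta-\alpha\eta)^2dt=\int(\dot\eta^2+\alpha^2\eta^2)\,dt+\alpha\eta(0)^2.$$
So $\Psi_F=\Gamma+\Phi_F$ is strongly convex on $V$ and has a Lipschitz derivative, with constants independent of $T$ and $M$.

*(i)* Existence, uniqueness and continuity follow. Put $b_i=\dot\varrho-\alpha_i\varrho$, $x_i=w_ih_i'(b_i)$ and $g=g^\varrho$. The maximizer is characterized by

$$\int\eta\ell\,dt=\int\Big[\eta g+\sum_ix_i(\dot\eta-\alpha_i\eta)\Big]dt,\qquad\eta\in V. \tag{8}$$

Equivalently, $x_\sigma\in W^{1,2}$ and

$$x_\sigma(0)=0,\qquad \ell=g-\dot x_\sigma-\sum_i\alpha_ix_i. \tag{9}$$

Now $x_\sigma=\partial_qH_F(\varrho,\dot\varrho)$, the Hessian of $H_F$ is bounded, and $\partial_q^2H_F\ge1/L$. Therefore $\dot\varrho$ is a Lipschitz function of $(\varrho,x_\sigma)$ that vanishes at the origin. Each $x_i$ is then in $W^{1,2}$, so $(g,x)$ is feasible for (4).

Every feasible pair satisfies (8). Taking $\eta=\varrho$ and applying Fenchel's inequality shows that its cost is at least (5). Equality holds for the pair just constructed.

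*(ii)* Fix $t_0\in[0,T]$, let $\omega(t)=e^{-\gamma|t-t_0|}$, and take $\eta=\omega\varrho$ in (8):

$$\int\omega\varrho\ell=\int\omega\varrho g+\int\omega\sum_ix_ib_i+\int\dot\omega\varrho x_\sigma.$$

By (7) with $\eta=\omega g$, the first term on the right is at least $\int\omega(\mu g^2+2\kappa\dot g^2-2\kappa\gamma|g\dot g|)$. For the second term, $x_ib_i\ge w_ib_i^2/L$, and

$$\int\omega b_i^2=\int\omega(\dot\varrho^2+\alpha_i^2\varrho^2)+\alpha_i\int\dot\omega\varrho^2+\alpha_i\omega(0)\varrho(0)^2.$$

The third term has modulus at most $C\gamma\int\omega(\varrho^2+\dot\varrho^2)$. For a small constant $\gamma$ we obtain
$$\int\omega(\varrho^2+\dot\varrho^2+g^2)\le C\int\omega|\varrho|.$$
By Cauchy–Schwarz, the left side is at most $C$.

Together with (9), this bounds $\varrho$ and $x_\sigma$ in $W^{1,2}$ on every unit interval, and hence pointwise. Then $\dot\varrho$ is bounded as well.

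*(iii)* For $d_0$, evaluate each dual functional at the maximizer of the other and use (ii).

For $d_1$, let $\varrho,\varrho'$ be the two prices for the same net-load. Since $D\Psi_F(\varrho)=D\Psi_{F'}(\varrho')$, we have $D(\Phi_F-\Phi_{F'})(\varrho)=D\Psi_{F'}(\varrho')-D\Psi_{F'}(\varrho)$. Thus

$$c\|\varrho-\varrho'\|_V\le\|D(\Phi_F-\Phi_{F'})(\varrho)\|_{V^*}\le C\|\varrho-\varrho'\|_V. \tag{10}$$

The middle term is at most $\sup_{\mathsf S}|\nabla H_F-\nabla H_{F'}|$. ∎

### Proof of Proposition 3.3

Let $\mathcal P$ be the convex set of $\varrho\in W^{2,\infty}(0,1)$ with $|\ddot\varrho|\le\gamma_0$ and $\varrho=\dot\varrho=0$ at both endpoints. Extend each member to $[0,T]$ by $\lfloor T\rfloor$ repetitions, followed by zero.

For any fleet in $\mathcal F_2(L')$ and any $\varrho\in\mathcal P$, equation (9) defines a net-load with $|\ell|\le C\gamma_0$. Choose $\gamma_0$ so that this is at most one. Then every $\varrho\in\mathcal P$ is an equilibrium price of every such fleet, for some admissible net-load.

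Put $\Delta=\Phi_F-\Phi_{F'}$. If $\varrho=\varrho_F(\ell)$, then $J_{F'}(\ell)\ge J_F(\ell)+\Delta(\varrho)$ by (5). Exchanging the fleets gives $|\Delta|\le d_0$ on $\mathcal P$. By (10), $\|D\Delta\|_{V^*}\le Cd_1$ on $\mathcal P$. Hence

$$|\Delta(\varrho_1)-\Delta(\varrho_2)|\le C\min\{d_0,\ d_1\|\varrho_1-\varrho_2\|_V\},\qquad\varrho_1,\varrho_2\in\mathcal P. \tag{11}$$

Let $v:[0,a]\to[4a,6a]$ be 1-Lipschitz, with $v(0)=v(a)=q$. Define $\varrho_v$ on $[0,1]$ in four phases:

1. A cubic takes $(\varrho,\dot\varrho)$ from $(0,0)$ to $(0,q)$ in time $1/3$.
2. The price follows $\dot\varrho=v(\varrho)$ until $\varrho=a$, which takes time at most $1/4$.
3. A cubic takes $(a,q)$ to $(0,0)$ in time $1/3$.
4. The price rests at zero.

Throughout, $|\ddot\varrho_v|\le Ca$. So $\varrho_v\in\mathcal P$ if $a$ is a small enough constant.

Moreover,
$$\|\varrho_{v_1}-\varrho_{v_2}\|_V\le C\|v_1-v_2\|_\infty.$$
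While both paths are in phase 2, the corresponding pointwise bound is Gronwall's inequality. The durations $\int_0^adp/v$ of that phase differ by at most $C\|v_1-v_2\|_\infty$. Afterwards the paths are time shifts of each other by this amount, and $(\varrho,\dot\varrho)$ is Lipschitz in time.

Let $E=H_F-H_{F'}$. Phases 1 and 3 contribute equally for the two paths, and $E(0,0)=0$. Therefore

$$\Delta(\varrho_{v_1})-\Delta(\varrho_{v_2})=\frac{\lfloor T\rfloor}T\int_0^a\left[\frac{E(p,v_1(p))}{v_1(p)}-\frac{E(p,v_2(p))}{v_2(p)}\right]dp. \tag{12}$$

Fix $p_0\in[0,\delta)$, and consider the points $p_j=p_0+j\delta$ in $[0,a/2]$. Obtain $v_1$ from the constant $q$ by adding $\delta\phi((p-p_j)/\delta)$ on each interval $[p_j,p_j+\delta]$ for which $\mathcal KE(p_j,q)>0$. Obtain $v_2$ by doing so on the remaining intervals.

The integral in (12) is then $\delta\sum_j|\mathcal KE(p_j,q)|$. By (11), it is at most $C\min\{d_0,\delta d_1\}$. Averaging over $p_0$ completes the proof. ∎

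### Proof of Proposition 3.4

*(i)* For this part, let $\xi$ be any real array. Write $E_\xi=\sum_if_i(q-\alpha_ip)$, where $f_i(b)=\theta N^{-r-1}\sum_j\xi_{ij}\psi(Nb-j)$. Then
$$\|f_i\|_2^2\le CN^{-2r-3}\sum_j\xi_{ij}^2.$$
Since $\int\psi=0$, the function $f_i$ has a compactly supported antiderivative with $L^2$ norm at most $C\|f_i\|_2/N$.

Apply Plancherel's theorem in $q$. At frequency $\omega$, apply (R1) in $p$ to the numbers $\omega\alpha_i$, which are $(L-1)|\omega|/N$-separated. This gives

$$\int_0^a\!\!\int_{\mathbb R}E_\xi^2\,dq\,dp\le C\sum_i\int\Big(1+\frac{N^2}{\omega^2}\Big)|\hat f_i(\omega)|^2d\omega\le CN^{-2r-3}|\xi|^2.$$

By (6),

$$\|E_\xi\|_*\le C\varepsilon_N|\xi|/N. \tag{13}$$

For an array of signs, $|\xi|\le\sqrt3N$, and (i) follows.

*(ii)* Since $|E_\xi|\le CN^{-r}$, replacing the denominator $q+\delta\phi(u)$ by $q$ gives

$$\mathcal KE_\xi(p,q)=\frac{\theta N^{-r-1}}q\sum_{i,j}\xi_{ij}\,\psi_{\alpha_i}\big(N(q-\alpha_ip)-j\big)+O(N^{-r-1}),$$

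where
$$\psi_\alpha(b)=\int_0^1[\psi(b-\alpha u+\phi(u))-\psi(b-\alpha u)]\,du.$$

The Fourier transform of $\psi_\alpha$ is $\hat\psi(\omega)$ times
$$\int_0^1e^{-\mathrm i\omega\alpha u}(e^{\mathrm i\omega\phi(u)}-1)\,du=\mathrm i\omega/4+O(\omega^2).$$
Both factors are nonzero entire functions, so $\psi_\alpha\ne0$. By continuity, $\|\psi_\alpha\|_2\ge c$ for $\alpha\in[1,L]$.

Let $\Sigma(p,q)=\sum_{i,j}\psi_{\alpha_i}(N(q-\alpha_ip)-j)^2$. The supports of the $\psi_\alpha$ are uniformly bounded, so $\Sigma\le CN$. For large $N$, the restriction $|j|\le N$ omits no nonzero term on $\Omega$. Hence the average of $\Sigma$ over any $q$-interval of length $1/N$ in $[4a,5a]$ equals $\sum_i\|\psi_{\alpha_i}\|_2^2\ge cN$.

By Khintchine's inequality, the random sum above has mean modulus at least $c\sqrt\Sigma\ge c\,\Sigma/\sqrt N$. Integrating, for some $c_*>0$ and all large $N$,

$$\mathsf E\int_0^{a/2}\!\!\int|\chi\,\mathcal KE_\xi|\,dq\,dp\ge3c_*\varepsilon_N .$$

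The kernel $\Theta$ has integral one and vanishing moments of every positive order. Taylor's formula gives

$$\|f-\Theta_W*f\|_1\le CW^{-j}\|f^{(j)}\|_1,\qquad1\le j\le r. \tag{14}$$

At each point, $\partial_q(\chi\mathcal KE_\xi)$ is a combination of $O(N)$ signs with coefficients $O(N^{-r})$. Its mean modulus is therefore at most $CN\varepsilon_N$. By (14), convolution with $\Theta_{AN}$ changes the preceding expectation by at most $C\varepsilon_N/A$. Choose $A$ so that $\mathsf E\|E_\xi\|_*\ge2c_*\varepsilon_N$.

Since $\xi$ and $-\xi$ have the same law, the triangle inequality gives $\mathsf E\|E_\xi-f\|_*\ge\mathsf E\|E_\xi\|_*$. The map $\xi\mapsto\|E_\xi-f\|_*$ is convex, and by (13) it is $C\varepsilon_N/N$-Lipschitz. Apply (R2) with $t=c_*\varepsilon_N$. ∎

### Degrees of freedom of a small fleet

**Lemma 6.1.** *There is a family of at most $(CN^{r+1})^m$ linear subspaces of $C(\Omega)$, each of dimension at most $CmN$, with the following property. If $F'\in\mathcal F_2(L')$ has at most $m$ classes, then $H_{F'}-Q$ is within $CN^{-r-1}$ of one of them in $\|\cdot\|_*$.*

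*Proof.* Round the leakage rates of $F'$ to a grid of mesh $N^{-r-1}$ in $[1/L',L']$. This changes $H_{F'}$ by at most $CN^{-r-1}$ on $\Omega$.

Multiply each conjugate cost $h_i$ of $F'$ by a fixed smooth cutoff, equal to one on $[-1,1]$ and supported in $(-2,2)$. Expand the product in a Fourier series on $[-\pi,\pi]$. The coefficients are bounded by $C/(1+n^2)$.

Let $e_n(p,q)=e^{\mathrm in(q-\alpha p)}$. Then $\chi\mathcal Ke_n=e^{\mathrm inq}G(p,q)$, where $G$ is supported in $q\in[4a,5a]$. Its $q$-derivatives up to order $r$ are bounded uniformly in $n,N,p,\alpha$.

If $|n|>2W$, the spectrum of $e^{\mathrm inq}(\Theta_{|n|/2}*G)$ misses $[-W,W]$, so convolution with $\Theta_W$ annihilates it. By (14), $\|e_n\|_*\le C|n|^{-r}$.

The shares sum to one, so discarding all terms with $|n|>2W$ costs at most
$$C\sum_{|n|>2W}|n|^{-r-2}\le CN^{-r-1}.$$
For each choice of rounded rates, take the span of $Q$ and the real and imaginary parts of the remaining $e_n$. ∎

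### Proof of Theorem 3.1

Call $\xi$ *compressible* if $\|H_{F_\xi}-H_{F'}\|_*\le c_*\varepsilon_N/4$ for some $F'\in\mathcal F_2(L')$ with at most $m$ classes. This property does not involve $T$.

For large $N$, Lemma 6.1 then places $E_\xi$ within $c_*\varepsilon_N/2$ of an element $f$ of one of the subspaces. By Proposition 3.4(i), $\|f\|_*\le C\varepsilon_N$. By volume comparison, modulo the kernel of the seminorm, this ball of the subspace has a $c_*\varepsilon_N/2$-net of size $e^{CmN}$.

Proposition 3.4(ii) now bounds the probability of being compressible by

$$(CN^{r+1})^m\,e^{CmN}\cdot Ce^{-cN^2}.$$

This is less than one when $N=C_0m$, for a large integer constant $C_0$. Take an incompressible $\xi$. Then (6) gives $d_0\ge c\varepsilon_N$ and $d_1\ge cN\varepsilon_N$. ∎

### Proof of Theorem 3.2

Local matching of moments followed by independent sampling is an idea used by Bourgain and Lindenstrauss for zonoids [15]. Steps 3 and 4 adapt it to entire cost functions that must remain convex.

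For continuous $f$, let $\mathcal If$ be its second antiderivative, with $\mathcal If(0)=(\mathcal If)'(0)=0$. Write $[f]_\alpha(p,q)=(\mathcal If)(q-\alpha p)$. The functions $\varphi_i=h_i''-1/L$ take values in $[0,L]$ and are bounded in $C^{r-2}$, and

$$H_F=\sum_iw_i[\varphi_i]_{\alpha_i}+\frac1L\sum_iw_i[1]_{\alpha_i}.$$

By Proposition 2.1(iii), it suffices to find, for each $n\ge2$, a fleet of at most $Cn$ classes with

$$\sup_{\mathsf S}|\nabla^k(H_F-H_{F'})|\le Cn^{-s_k}\sqrt{\log n},\qquad k=0,1. \tag{15}$$

Here $\mathsf S$ is the square associated with $L'$. Values of $m$ below a constant are handled by any one-class fleet in $\mathcal F_2(L)$, on enlarging $C$.

Let $\bar\alpha$ and $\varsigma^2$ be the mean and variance of the $\alpha_i$ under $w$. If $\varsigma\le n^{-r-1}$, one class with rate $\bar\alpha$ and conjugate cost $\sum_iw_ih_i$ satisfies (15). Assume from now on that $\varsigma>n^{-r-1}$.

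*Step 1: groups.* Cut $[1/L,L]$ into $n$ equal intervals. Cut further at $\bar\alpha$ and at those points $\bar\alpha\pm2^j\varsigma$, $j\ge0$, that lie in the range. This gives at most $Cn$ intervals.

If the classes in an interval have total share $w>0$, divide them into $\lceil nw\rceil$ identical groups. There are at most $Cn$ groups in all. Group $G$ has a share $w_G\le1/n$, an interval of length $\Delta_G\le L/n$, and a probability law on its classes, proportional to their shares.

Each class $i$ in $G$ satisfies $\Delta_G\le\max(\varsigma,|\alpha_i-\bar\alpha|)$. Hence

$$\sum_Gw_G\Delta_G^2\le2\varsigma^2. \tag{16}$$

*Step 2: nearly positive interpolation.* Let $P$ be a multiple of $r-1$. In the interval of a group, take equally spaced nodes $\beta_0,\dots,\beta_P$, including the endpoints. Let $\tau^0(\alpha)$ be the probability vector of piecewise linear interpolation weights.

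Among the nodes, select $r$ equally spaced ones, again including the endpoints, with Lagrange polynomials $\Lambda_1,\dots,\Lambda_r$. At the $j$th selected node, add the weight

$$\Lambda_j(\alpha)-\sum_\nu\tau_\nu^0(\alpha)\Lambda_j(\beta_\nu).$$

This is a linear interpolation error, so its modulus is at most $C_r/P^2$ for some $C_r\ge1$ depending only on $r$. The resulting weights $\tau(\alpha)$ reproduce every polynomial of degree less than $r$.

Put $\zeta=C_rL/P^2$ and $\eta=(4P+5)\zeta$. Fix $P$ so large that $\eta\le1/(12L^3)$. The vector-valued function
$$u_i(b)=\varphi_i(b)\,\tau(\alpha_i)$$
then has coordinates in $[-\zeta,2L]$. Let $\bar u$ be its mean under the law of the group.

Define the interpolation error
$$\mathcal R_\alpha f=[f]_\alpha-\sum_\nu\tau_\nu(\alpha)[f]_{\beta_\nu}.$$
If $f$ is bounded in $C^{r-2}$, Taylor expansion in $\alpha$ gives

$$|\mathcal R_\alpha f|\le Cn^{-r},\qquad|\nabla\mathcal R_\alpha f|\le Cn^{1-r}\qquad\text{on }\mathsf S. \tag{17}$$

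*Step 3: sampling.* In each group, independently, draw $K$ independent classes $i_1,\dots,i_K$ from its law. Fix a smooth $\vartheta:\mathbb R\to[0,1]$, equal to one on $(-\infty,\frac12]$ and zero on $[1,\infty)$. Set

$$Z_k(b)=\prod_{\nu=0}^P\vartheta\Big(\frac1{K\zeta}\sum_{l\ne k}\big(u_{i_l,\nu}(b)-\bar u_\nu(b)\big)\Big),\qquad Y_k(b)=\frac{Z_k(b)}{\mathsf EZ_k(b)}.$$

Chebyshev's inequality gives $1-\mathsf EZ_k(b)\le36(P+1)L^2/(K\zeta^2)$. Fix a constant $K\ge3L/\zeta$ so large that $Y_k\le1+\zeta/(2L)$.

The function $Y_k$ is independent of $i_k$, has mean one at every $b$, and is bounded in $C^{r-2}$. For every sample and every $b$, we claim that coordinatewise

$$\frac1K\sum_kY_ku_{i_k}\le\bar u+3\zeta. \tag{18}$$

If all $Z_k(b)$ vanish, this follows from $\bar u\ge-\zeta$. If one of them is positive, then
$$\frac1K\sum_lu_{i_l}\le\bar u+\zeta+\frac{3L}K\le\bar u+2\zeta.$$
The bounds on $Y_k$ and $u_i$ give $Y_ku_{i_k}\le u_{i_k}+\zeta$, and (18) follows.

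Let the group contribute the following to $H_{F'}$:

$$w_G\sum_\nu\Big[\bar u_\nu-\frac1K\sum_kY_ku_{i_k,\nu}+4\zeta\Big]_{\beta_\nu}+\frac{w_G}K\sum_k\big[Y_k\varphi_{i_k}+\zeta\big]_{\alpha_{i_k}}. \tag{19}$$

By (18), every function in brackets is continuous with values in $[\zeta,C]$.

*Step 4: repaying the curvature.* Summed over groups, the added constants $4\zeta$ and $\zeta$ in (19) contribute $\eta\int[1]_\alpha\,e(d\alpha)$. Here $e$ is a probability measure to which each group contributes mass $w_G$ within its own interval.

To restore the quadratic part of $H_F$, we must add $\int[1]_\alpha\,\pi(d\alpha)$, where

$$\pi=\frac1L\sum_iw_i\delta_{\alpha_i}-\eta e.$$

This signed measure has mass $1/L-\eta>0$. Since $[1]_\alpha=(q-\alpha p)^2/2$, only its moments of orders $0,1,2$ matter.

Let $S(t)=\sum_iw_i(\alpha_i-t)^2\ge\varsigma^2$. By (16),
$$\int(\alpha-t)^2de\le2S(t)+4\varsigma^2\le6S(t).$$
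Thus $\int(\alpha-t)^2d\pi>0$ for all $t$.

Next, let $\alpha_-=1/(2L)$ and $\alpha_+=2L$. On $[1/L,L]$, the polynomial $(\alpha-\alpha_-)(\alpha_+-\alpha)$ lies between $\frac12$ and $L^2$. Its integral against $\pi$ is at least $1/(2L)-\eta L^2>0$.

Consequently the normalized mean $\bar\pi$ and variance $v$ of $\pi$ satisfy
$$0<v<(\bar\pi-\alpha_-)(\alpha_+-\bar\pi).$$
There is then a positive measure with the same three moments, supported on the two points $\alpha_-$ and $\bar\pi+v/(\bar\pi-\alpha_-)<\alpha_+$. Add the two corresponding quadratic classes.

The prefactors $w_G$ and $w_G/K$ in (19), together with these two masses, sum to a number between $1$ and $P+3$. Normalizing them to shares gives $F'\in\mathcal F_2(L')$ with at most $Cn$ classes, where $L'$ depends only on $L$ and $r$.

*Step 5: the error.* The construction gives

$$H_{F'}-H_F=\sum_Gw_G\Big(\frac1K\sum_k\mathcal R_{\alpha_{i_k}}(Y_k\varphi_{i_k})-\mathsf E\,\mathcal R_{\alpha_{i_1}}\varphi_{i_1}\Big).$$

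The summands are independent. They have mean zero, because $Y_k$ has mean one and is independent of $i_k$. By (17), they are bounded by $Cn^{-r-1}$ on $\mathsf S$, and their gradients by $Cn^{-r}$.

Apply Hoeffding's inequality on a grid of mesh $n^{-r-1}$ in $\mathsf S$, which has $O(n^{2r+2})$ points. With positive probability, both bounds in (15) hold at every grid point. The Hessians of $H_F$ and $H_{F'}$ are bounded, as are their gradients on $\mathsf S$, so the bounds extend to all of $\mathsf S$. ∎

### Proof of Theorem 4.1

*(i)* Take $L'=L$ and $N=\lceil C_0\sqrt B\rceil$, with $C_0$ so large that Proposition 3.4 applies and its probability bound is below $2^{-B}$.

Some bid is made by $F_\xi$ with probability at least $2^{-B}$. Fix $\xi'$ making that bid. By Proposition 3.4(ii), another $\xi$ makes the same bid and satisfies $\|E_\xi-E_{\xi'}\|_*>c_*\varepsilon_N$. Now apply (6).

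*(ii)* Let $n=2^{l_0}$. We first record $O(n^2)$ bits so that fleets with equal records satisfy

$$\|H_F-H_{F'}\|_{C^{r-1}(\mathsf S)}\le Cn^{-3/2}. \tag{20}$$

Record the derivatives of $H_F$ at the origin, up to order $r-1$, to accuracy $n^{-3/2}$. It remains to treat each derivative of order $r-1$, less its value at the origin:

$$\sum_iw_i(-\alpha_i)^j\int_0^{q-\alpha_ip}h_i^{(r)}(b)\,db,\qquad0\le j\le r-1.$$

Round the rates to a uniform grid $\{\beta_\nu\}$ of $D=\lceil n^{3/2}\rceil$ points. This changes each such function by $O(n^{-3/2})$. Round the total share at $\beta_\nu$ up to a multiple $\hat w_\nu$ of $1/D$. Since $\sum_\nu\hat w_\nu\le2$, recording $\hat w$ takes at most $\log_2\binom{3D}{D}\le3D$ bits.

The function with rounded rates has the form

$$Uf(p,q)=\sum_\nu\hat w_\nu\int_0^{q-\beta_\nu p}f_\nu(b)\,db,\qquad|f_\nu|\le C.$$

Use the Hilbert norm $\|f\|^2=\sum_\nu\hat w_\nu\int_{|b|\le(1+L)R}f_\nu^2$. Then $\|f\|\le C$, and Cauchy–Schwarz gives
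$$|Uf(y)-Uf(y')|\le C\|f\|\,|y-y'|^{1/2}.$$

For $l\ge0$, let $\mathsf S_l$ be the grid of mesh $R2^{-l}$ in $\mathsf S$, and let $\mathsf S_{-1}=\{0\}$. Let $U_lf$ list the increments of $Uf$ between each point of $\mathsf S_l$ and a nearest point of $\mathsf S_{l-1}$. It has $D_l\in[4^l,9\cdot4^l]$ coordinates, and $\|U_l\|\le C2^{-l/2}$. Encode the levels as follows.

- For $l=l_0+j$ with $j\ge1$, apply (R3) with $k=\lceil n^2/j^2\rceil$. At most $n^2/j^2$ bits determine $U_lf$ to within $Cn^{-3/2}j^{3/2}2^{-j/2}$.
- For $l=l_0-j$ with $0\le j\le l_0$, apply (R3) with $k=D_l$, and divide each side of the covering cubes into $4^j$ parts. At most $(1+2j)D_l$ bits determine $U_lf$ to within $Cn^{-3/2}2^{-j/2}$.

The bit counts sum to $O(n^2)$, and the errors sum to $O(n^{-3/2})$. Telescoping the increments and using continuity proves (20).

Finally, fix a representative $F'$ for each record. Apply (R4) with $j=r-1$ to $H_F-H_{F'}$. If $r\ge3$, apply it also with $j=r-2$ to the components of the gradient; for $r=2$, the gradient bound is already in (20).

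With $O(n^2)$ further bits, $H_F$ is determined on $\mathsf S$ to within $Cn^{-s_0}$, and $\nabla H_F$ to within $Cn^{-s_1}$. Take $n$ of order $\sqrt B$ and apply Proposition 2.1(iii). Bounded values of $B$ are covered by enlarging $C$. ∎
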